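\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{An Optimal Transport Approach to Stochastic Differential Games with Reversible Impulse Controls and Their HJBI Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games with a BSDE payoff in which both players use impulse controls and each can undo the other's impulse at the same price. The data are bounded and Lipschitz, the diffusion may degenerate, the cost is coercive and strictly subadditive, and no impulse is profitable at the horizon. The double-obstacle HJBI equation then has a continuum of viscosity solutions, unless the uncontrolled payoff already lies between its obstacles. We show that the problem becomes well posed once the reactions of the two obstacles are required to be the two marginals of one optimal transport plan, with weights $\theta$ and $1-\theta$. This gives a nonlinear Feynman--Kac formula with an invariance principle. Let impulses be offered to the players at Poisson rates $\theta\lambda$ and $(1-\theta)\lambda$, with sizes drawn, up to sign, from a common law with full support and finite variance. The values solve a doubly penalized BSDE and, whatever that law is, converge uniformly to the transport solution as $\lambda\to\infty$, with an explicit error bound. Convergence and independence of the law extend to a class of non-Markovian games with random coefficients and infinite-dimensional integral memory.
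\end{abstract}

\section{Introduction}

Since the work of Fleming and Souganidis \cite{FS}, the usual way to solve a zero-sum stochastic differential game has been to prove that its Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation has only one viscosity solution. Backward stochastic differential equations (BSDEs) entered the subject with Hamad\`ene and Lepeltier \cite{HL}, and Buckdahn and Li \cite{BuckLi} treated payoffs that are themselves defined by a BSDE.

For impulse controls the dynamic programming equation is a quasi-variational inequality, see Bensoussan and Lions \cite{BL}. Games with impulses on both sides were studied by Cosso \cite{Co} and El Asri and Mazid \cite{AM}, with BSDE payoffs by Zhang \cite{Z}, and with state-dependent costs by Perninge \cite{P1,P2}. In the additive model the state is
\begin{equation}\label{SDE}
X_s=x+\int_t^s b(r,X_r)\dd r+\int_t^s\sigma(r,X_r)\dd W_r+\sum_{\tau_m\le s}\xi_m+\sum_{\rho_l\le s}\xi'_l .
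\end{equation}
Player I, the maximizer, chooses $(\tau_m,\xi_m)$ and pays $c(\tau_m,\xi_m)$. Player II, the minimizer, chooses $(\rho_l,\xi'_l)$ and pays $\chi(\rho_l,\xi_l')$. Put $\Theta_s=\sum_{\rho_l\le s}\chi(\rho_l,\xi_l')-\sum_{\tau_m\le s}c(\tau_m,\xi_m)$. The payoff is $J=Y_t$, where
\begin{equation}\label{BSDE}
Y_s=\Phi(X_T)+\Theta_T-\Theta_s+\int_s^Tf(r,X_r,Y_r,Z_r)\dd r-\int_s^TZ_r\dd W_r-(M_T-M_s)
\end{equation}
and $M$ is a martingale orthogonal to $W$, which vanishes in the Brownian filtration. (In \cite{Z} the fees paid before $s$ also enter $Y_s$. The two conventions give the same payoff if $f$ does not depend on $y$.) The HJBI equation is
\begin{equation}\label{HJBI}
\max\Big\{V-\mathcal H^\chi_{\inf}V,\ \min\big\{\cA V,\ V-\mathcal H^c_{\sup}V\big\}\Big\}=0,\qquad V(T,\cdot)=\Phi,
\end{equation}
where $\cA V=-\partial_tV-\cL V-f(t,x,V,\sigma^\top DV)$, $\cL$ is the generator of the diffusion, and
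\[
\mathcal H^c_{\sup}V=\sup_{\xi}\,[V(t,x+\xi)-c(t,\xi)],\qquad
\mathcal H^\chi_{\inf}V=\inf_{\xi'}\,[V(t,x+\xi')+\chi(t,\xi')].
\]

Uniqueness for (\ref{HJBI}) is obtained from hypotheses that prevent an endless exchange of impulses. In \cite{Co,Z} the hypothesis is
\[
c(t,\xi_1+\xi'+\xi_2)\le c(t,\xi_1)-\chi(t,\xi')+c(t,\xi_2)-h(t),\qquad h(t)>0 .
\]
In \cite{P1,P2}, as for switching games \cite{DHM}, it is a no-free-loop condition. Both exclude two equally equipped opponents, that is, \emph{reversible} costs
\[
\chi(t,-\xi)=c(t,\xi).
\]
For the first one, take $\xi_1=\xi_2=-\xi'$. So the basic example, in which one player pushes the state up and the other pushes it down at the price $c_0+c_1|\xi|$, is not covered.

The same obstruction affects the nonlinear Feynman--Kac formula asked for in \cite{Co}, which motivates \cite{Z}. For one player, Kharroubi, Ma, Pham and Zhang \cite{KMPZ} replace the impulses by a Poisson random measure and penalize the jumps of a BSDE. The penalized solutions increase to the solution of the quasi-variational inequality. Perninge \cite{P1} randomizes one of two players and identifies the limit through uniqueness for the HJBI equation. If both players are randomized, monotonicity in the penalty is lost, and for reversible costs uniqueness is lost as well.

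This paper identifies a condition that completes (\ref{HJBI}) for reversible costs. It is
\begin{equation}\label{TE}
\cA V=\theta\,\pi_1-(1-\theta)\,\pi_2 ,
\end{equation}
where $\pi_1,\pi_2$ are the marginals of an optimal transport plan for the cost $c$ whose Kantorovich potential is $V$ itself. We assume bounded Lipschitz data, a reversible, coercive and strictly subadditive cost, and a terminal payoff lying between its obstacles; see (A1)--(A4) below. No ellipticity is needed. Under these assumptions our results are the following.

\begin{itemize}
\item For each $\theta\in[0,1]$, problem (\ref{TE}) obeys a comparison principle. It has exactly one solution $V^\theta$ among bounded functions that are Lipschitz in $x$ and $\frac12$-H\"older in $t$ (Theorems \ref{comp} and \ref{main}).

\item Randomize both players, with intensities $\theta\lambda$ and $(1-\theta)\lambda$ and a common law $\nu$ of the sizes, with full support and finite variance. The resulting doubly penalized BSDE gives the value of a game, and it converges uniformly to $V^\theta$ with an explicit error bound. In particular the limit does not depend on $\nu$ (Theorems \ref{game} and \ref{main}).

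\item Every $V^\theta$ is a viscosity solution of (\ref{HJBI}). These functions are pairwise distinct, unless the uncontrolled payoff lies between its obstacles (Theorem \ref{visc}).

\item Convergence and independence of $\nu$ remain true if the coefficients also depend, in a Lipschitz way, on an arbitrary process adapted to $W$ and on a Hilbert-valued integral of the controlled path whose integrand has relatively compact range (Theorem \ref{nonmarkov}).
\end{itemize}

For $\theta=\frac12$, $b=\sigma=0$ and $f=f(t,x)$, problem (\ref{TE}) is of the same type as the sandpile model of Prigozhin \cite{Pr} and Aronsson, Evans and Wu \cite{AEW}, in the nonlocal form of Andreu, Maz\'on, Rossi and Toledo \cite{AMRT}. The idea of reading the reaction as a transport plan comes from those works, where uniqueness follows from monotonicity in $L^2$. For $\theta\ne\frac12$ that cancellation fails, and our solutions need not decay at infinity. We restore the cancellation with a weight that equals $1-\theta$ where player I acts and $\theta$ where player II acts. We then pass to the uniform norm through exponential test functions, as in Moser's method. Restricting interventions to Poisson times is familiar from optimal stopping and Dynkin games \cite{DW,LS}.

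Section \ref{s2} lists the assumptions and two tools, which are proved in Appendix \ref{app}. Section \ref{s3} solves the games with random offers and gives estimates that are uniform in the intensities. Section \ref{s4} contains the comparison principle and the Feynman--Kac formula. Section \ref{s5} treats non-Markovian games, and Section \ref{s6} states what is left open.

\section{Preliminaries and Notations}\label{s2}

Let $W$ be a $d$-dimensional Brownian motion and $Q=(0,T)\times\R^n$, and let $B(x,r)$ denote a closed ball. Player I takes impulses in a closed convex cone $U\subset\R^n$, which may have empty interior. Player II takes impulses in $-U$.

\begin{description}
\item[(A1)] $b$ and $\sigma$ are bounded and continuous on $[0,T]\times\R^n$, and Lipschitz in $x$ uniformly in $t$.
\item[(A2)] $f$ and $\Phi$ are bounded, continuous, and Lipschitz in $(x,y,z)$ uniformly in $t$.
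\item[(A3)] $\chi(t,-\xi)=c(t,\xi)$ for $\xi\in U$. The function $c:[0,T]\times U\to(0,\infty)$ is uniformly Lipschitz in $\xi$ and uniformly $\frac12$-H\"older in $t$, and $\inf_tc(t,\xi)\to\infty$ as $|\xi|\to\infty$. For some $h\in(0,1]$,
\[
c(t,\xi+\xi')\le c(t,\xi)+c(t,\xi')-h,\qquad \xi,\xi'\in U .
\]
\item[(A4)] $\Phi(x+\xi)-\Phi(x)\le c(T,\xi)$ for $x\in\R^n$ and $\xi\in U$.
\end{description}

The cost $c_0+c_1|\xi|$ with $c_0,c_1>0$ satisfies (A3). Let $K\ge1$ bound $b,\sigma,f,\Phi$ and all the Lipschitz and H\"older constants above. Constants $C$ may depend on $n,d,T,K,h$ and $c$. They never depend on the parameters $\lambda,\theta,\nu$.

Define the \emph{surplus} of a function $u$ by
\[
S_u(t,x,\xi)=u(t,x+\xi)-u(t,x)-c(t,\xi),\qquad\xi\in U .
\]
It is the gain of player I from moving $x$ to $x+\xi$, and also the gain of player II from moving $x+\xi$ to $x$. Thus
\[
\mathcal H^c_{\sup}u-u=\sup_{\xi\in U}S_u(t,x,\xi),\qquad u-\mathcal H^\chi_{\inf}u=\sup_{\xi\in U}S_u(t,x-\xi,\xi),
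\]
and $u$ lies between its two obstacles if and only if $S_u\le0$. By (A3),
\begin{equation}\label{tri}
S_u(t,x,\xi)+S_u(t,x+\xi,\xi')\le S_u(t,x,\xi+\xi')-h .
\end{equation}
By coercivity, for each $L$ there is $R=R(L)$ such that
\begin{equation}\label{range}
|u|\le L\ \text{ and }\ |\xi|>R\quad\Longrightarrow\quad S_u(t,x,\xi)<-1 .
\end{equation}

Let $\cC$ be the space of bounded continuous functions on $[0,T]\times\R^n$ that are Lipschitz in $x$ uniformly in $t$. Put $a=\sigma\sigma^\top$ and $\tilde b=b-\frac12\dv a$. For $u\in\cC$ we define the distribution
\[
\cL u=\tfrac12\dv(aDu)+\tilde b\cdot Du .
\]
Then $\cA u$ is a distribution on $Q$ as well.

\begin{lemma}\label{calc}
Let (A1) hold.

\emph{(i)} Let $u\in\cC$ and let $\mu=-\partial_tu-\cL u$ be a signed Radon measure on $Q$. For $\Psi\in C^2(\R)$,
\[
-\partial_t\Psi(u)-\cL\Psi(u)=\Psi'(u)\mu-\tfrac12\Psi''(u)|\sigma^\top Du|^2 .
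\]

\emph{(ii)} Let $0\le u\in\cC$, and let $\psi\in C^1(\R^n)$ be positive and integrable, with $|D\psi|\le\Lambda\psi$ for some $\Lambda\ge1$. At each time,
\[
|\langle\cL u,\psi\rangle|\le C\Lambda\int\psi\,\big(u+|\sigma^\top Du|\big)\dd x .
\]

\emph{(iii)} Let $u_j\in\cC$ have bounded sup norms and Lipschitz constants and converge locally uniformly to $u$. Let $(b_j,\sigma_j)$ be either $(b,\sigma)$ or its mollification at scale $1/j$, and let $\cL_j$ be the corresponding operator. Suppose that $\mu_j=-\partial_tu_j-\cL_ju_j$ are measures whose variations are locally bounded uniformly in $j$. Then $\mu_j\to-\partial_tu-\cL u$ vaguely, and $\sigma_j^\top Du_j\to\sigma^\top Du$ in $L^2_{\rm loc}(Q)$.
\end{lemma}

\begin{lemma}\label{FK}
Let (A1)--(A2) hold and $g\in\cC$. Let $X$ be the uncontrolled diffusion started at $(t,x)$. Let $(Y,Z)$ solve the Brownian BSDE with terminal value $\Phi(X_T)$ and generator $f(s,X_s,y,z)+g(s,X_s)$, and set $u^g(t,x)=Y_t$. Then $u^g$ belongs to $\cC$, it is uniformly $\frac12$-H\"older in $t$, and $Y_s=u^g(s,X_s)$. Moreover $\cA u^g=g$, both in the viscosity sense and in distributions.
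\end{lemma}

We call $u^0$ the \emph{uncontrolled payoff}.

\section{Games with Random Offers}\label{s3}

Fix $\lambda>0$, $\theta\in[0,1]$ and a probability measure $\nu$ on $U$ with finite second moment. Let $\mu_1,\mu_2$ be Poisson random measures on $[0,T]\times U$, independent of each other and of $W$, with intensities $\theta\lambda\dd s\,\nu(\mathrm d\xi)$ and $(1-\theta)\lambda\dd s\,\nu(\mathrm d\xi)$. An atom $(s,\xi)$ of $\mu_1$ offers the impulse $\xi$ to player I at time $s$. An atom $(s,\xi)$ of $\mu_2$ offers $-\xi$ to player II.

An \emph{acceptance rule} is a $\{0,1\}$-valued field, predictable in the filtration generated by $(W,\mu_1,\mu_2)$. We write $\alpha(s,\xi)$ for player I and $\beta(s,\xi)$ for player II. The accepted offers are the impulses in (\ref{SDE}). Equation (\ref{BSDE}) has a unique square integrable solution, by \cite{BBP} applied to $Y+\Theta$, and this defines $J(t,x;\alpha,\beta)$.

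A \emph{strategy} decides on each offer as a measurable function of that offer, the past of $W$, the earlier offers and the earlier decisions of both players. Almost surely there are finitely many offers, at distinct times. So two strategies determine one pair $(\alpha,\beta)$, and no priority rule is needed.

Set
\begin{equation}\label{pen}
\cP[u](t,x)=\lambda\int_U\Big[\theta\,S_u(t,x,\xi)^+-(1-\theta)\,S_u(t,x-\xi,\xi)^+\Big]\nu(\mathrm d\xi).
\end{equation}

\begin{lemma}\label{fix}
Under (A1)--(A3) there is a unique $u\in\cC$ such that $u=u^{g}$ with $g=\cP[u]$. We denote it by $V^{\lambda,\theta,\nu}$. It is bounded by $L_0$ and $L_0$-Lipschitz in $x$, where $L_0\ge K$ depends only on $K$ and $T$.
\end{lemma}

\paragraph{Proof}
Put $N[u]=\lambda u+\cP[u]$. Explicitly,
\begin{align*}
N[u](t,x)={}&\lambda\theta\int\max\{u(t,x),\,u(t,x+\xi)-c(t,\xi)\}\,\nu(\mathrm d\xi)\\
&+\lambda(1-\theta)\int\min\{u(t,x),\,u(t,x-\xi)+c(t,\xi)\}\,\nu(\mathrm d\xi).
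\end{align*}
So, at each time, the sup norm and the Lipschitz constant of $N[u]$ are at most $\lambda$ times those of $u$. Let $\tilde u(t,x)$ be the initial value of the Brownian BSDE with terminal value $\Phi(X_T)$ and generator $f(s,X_s,y,z)-\lambda y+N[u](s,X_s)$. By the Markov property, the fixed points of $u\mapsto\tilde u$ in $\cC$ are exactly the functions sought. The map is a contraction for the norm $\sup_{t,x}e^{At}|u(t,x)|$ when $A$ is large.

Let $X,X'$ start from $x,x'$ at time $t$. By It\^o's formula there is $K'=K'(K)$ with the following property: under any measure that gives $W$ a drift bounded by $K$, the mean of $|X_s-X_s'|$ is at most $e^{K'(s-t)}|x-x'|$. Put $K_1=K+K'$ and let $\ell$ solve $-\ell'=K_1\ell+K$, $\ell(T)=K$.

Suppose that the sup norm and the Lipschitz constant of $u(t,\cdot)$ are at most $\ell(t)$ for all $t$. Linearize the BSDE in $(y,z)$ and apply Girsanov's theorem. This bounds the same two quantities for $\tilde u(t,\cdot)$ by
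\[
Ke^{(K_1-\lambda)(T-t)}+\int_t^Te^{(K_1-\lambda)(s-t)}\big(K+\lambda\ell(s)\big)\dd s=\ell(t).
\]
The set of such $u$ is therefore invariant. It is closed, so it contains the fixed point. Take $L_0=\ell(0)$. \hfill$\Box$

\medskip
The next argument is the verification method of \cite{HL}.

\begin{theorem}\label{game}
Let (A1)--(A3) hold and $u=V^{\lambda,\theta,\nu}$. Let $(\alpha,\beta)$ be acceptance rules, with state $X$.

\emph{(i)} If $\alpha(s,\xi)=\mathbf 1_{\{S_u(s,X_{s-},\xi)>0\}}$, then $J(t,x;\alpha,\beta)\ge u(t,x)$.

\emph{(ii)} If $\beta(s,\xi)=\mathbf 1_{\{S_u(s,X_{s-}-\xi,\xi)>0\}}$, then $J(t,x;\alpha,\beta)\le u(t,x)$.

\noindent Hence these two strategies form a saddle point, and $u$ is the value. Moreover, let $X$ be the state when all offers are accepted. Then $u(t,x)=Y_t$, where $(Y,Z,\Upsilon^1,\Upsilon^2)$ is the solution of the doubly penalized BSDE
\begin{align}
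Y_s={}&\Phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r)\dd r-\int_s^TZ_r\dd W_r-\sum_{i=1}^2\int_s^T\!\!\int_U\Upsilon^i_r(\xi)\,\mu_i(\mathrm dr,\mathrm d\xi)\notag\\
&+\lambda\int_s^T\!\!\int_U\Big[\theta\big(\Upsilon^1_r(\xi)-c(r,\xi)\big)^+-(1-\theta)\big(\Upsilon^2_r(\xi)+c(r,\xi)\big)^-\Big]\nu(\mathrm d\xi)\dd r .\label{DP}
\end{align}
\end{theorem}

\paragraph{Proof}
The offers are independent of $W$, and between two offers $X$ is an uncontrolled diffusion. By Lemma \ref{FK}, on each such interval the process $\bar Y_s=u(s,X_s)$ satisfies
\[
\mathrm d\bar Y_s=-\big(f(s,X_s,\bar Y_s,\bar Z_s)+\cP[u](s,X_s)\big)\dd s+\bar Z_s\dd W_s .
\]
Since $u$, $f$ and $\cP[u]$ are bounded, It\^o's formula for $\bar Y^2$ shows that $\bar Z$ is square integrable. If all offers are accepted, adding the jumps
\[
\Upsilon^{1}_s(\xi)=u(s,X_{s-}+\xi)-u(s,X_{s-}),\qquad \Upsilon^{2}_s(\xi)=u(s,X_{s-}-\xi)-u(s,X_{s-})
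\]
gives (\ref{DP}). This equation has a Lipschitz generator, so its solution is unique \cite{BBP}.

For general $(\alpha,\beta)$ write $S^1=S_u(s,X_{s-},\xi)$ and $S^2=S_u(s,X_{s-}-\xi,\xi)$. The process $\bar Y+\Theta$ jumps by $\alpha S^1$ at the atoms of $\mu_1$ and by $-\beta S^2$ at those of $\mu_2$. After compensating these jumps, we see that $\bar Y$ solves (\ref{BSDE}) with $f$ replaced by $f+\Delta$, where
\begin{equation}\label{Delta}
\Delta_s=\lambda\theta\int\big((S^1)^+-\alpha S^1\big)\dd\nu-\lambda(1-\theta)\int\big((S^2)^+-\beta S^2\big)\dd\nu .
\end{equation}
Both integrands are nonnegative. The first vanishes in case (i) and the second in case (ii). Linearization and a Girsanov transformation of $W$ express $\bar Y_t-J$ as a conditional expectation of the integral of $\Delta$ against a positive discount factor. This proves (i) and (ii). \hfill$\Box$

\medskip
We now show that the obstacle constraints almost hold when offers are frequent, even if only one player receives them. With $R$ as in (\ref{range}), put
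\[
\nu_*(r)=\inf\{\nu(B(\xi,r)):\ \xi\in U,\ |\xi|\le R(L_0)\}.
\]
If $\nu$ has support $U$, then $\nu_*(r)>0$ for every $r>0$, by compactness.

\begin{proposition}\label{est}
Let (A1)--(A4) hold. There is a constant $C_0$ such that, if
\begin{equation}\label{freq}
0<\varepsilon\le h\quad\text{and}\quad\lambda\varepsilon^2\,\nu_*(\varepsilon/C_0)\ge C_0,
\end{equation}
then $u=V^{\lambda,\theta,\nu}$ satisfies
\[
S_u\le\varepsilon,\qquad |u(t,x)-u(t',x)|\le\varepsilon+C|t-t'|^{1/2}.
\]
\end{proposition}

\paragraph{Proof}
\emph{The surplus.} Suppose that $S^*=\sup S_u>\varepsilon$. Choose $(t,x,\xi)$ with $S_u(t,x,\xi)\ge S^*-\varepsilon/8$. Then $|\xi|\le R(L_0)$. Let $X,X'$ be the uncontrolled diffusions started at time $t$ from $x$ and $x+\xi$. Put
\[
e_s=X_s'-X_s-\xi,\qquad D_s=u(s,X_s')-u(s,X_s)-c(s,\xi).
\]
Both $S_u(s,X_s,\xi)$ and $S_u(s,X'_s-\xi,\xi)$ differ from $D_s$ by at most $L_0|e_s|$. For $\delta\in(0,1]$, to be chosen, let
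\[
\tau=\inf\{s\ge t:\ D_s\le S^*-\varepsilon/2\ \text{ or }\ L_0|e_s|\ge\varepsilon/4\}\wedge(t+\delta)\wedge T .
\]

For $s<\tau$ those two surpluses exceed $S^*-3\varepsilon/4>\varepsilon/4$. By (\ref{tri}), for every $\xi'\in U$,
\[
S_u(s,X_s-\xi',\xi')\le\tfrac34\varepsilon-h<0,\qquad S_u(s,X'_s,\xi')\le\tfrac34\varepsilon-h<0 .
\]
If $|\xi'-\xi|\le\varepsilon/(16L_0)$, then $S_u(s,X_s,\xi')$ and $S_u(s,X_s'-\xi',\xi')$ are at least $\varepsilon/8$. Hence, for $s<\tau$,
\[
\cP[u](s,X_s)-\cP[u](s,X_s')\ge\kappa:=\tfrac18\lambda\varepsilon\,\nu_*\big(\varepsilon/(16L_0)\big).
\]
Subtracting the BSDEs along $X'$ and $X$ gives
\begin{equation}\label{Dt}
D_t\le\E\big[D_\tau-\kappa(\tau-t)\big]+2K\delta+K\sqrt\delta .
\end{equation}

Assume that $\kappa\delta\ge\varepsilon/2$. We claim that
\[
D_\tau-\kappa(\tau-t)\le S^*-\varepsilon/2+3L_0|e_\tau| .
\]
This is clear if $D_\tau\le S^*-\varepsilon/2$. If $L_0|e_\tau|\ge\varepsilon/4$ or $\tau=t+\delta$, it follows from $D_\tau\le S^*+L_0|e_\tau|$. If $\tau=T$, it follows from (A4), which gives $D_T\le L_0|e_T|$.

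Since $\E|e_\tau|\le4K\sqrt\delta$, (\ref{Dt}) yields $S^*-\varepsilon/8\le S^*-\varepsilon/2+C_1\sqrt\delta$ for a constant $C_1\ge1$. This is false for $\sqrt\delta=\varepsilon/(4C_1)$. With this $\delta$, the assumption $\kappa\delta\ge\varepsilon/2$ follows from (\ref{freq}) if $C_0=\max\{16L_0,64C_1^2\}$. Thus $S_u\le\varepsilon$.

\emph{Regularity in time.} Let $\delta=t'-t>0$. As $u$ is bounded, we may assume that $K\sqrt\delta\le h$. Let player I use the rule of Theorem \ref{game}(i), and let player II refuse all offers. Then $\Delta\le0$ in (\ref{Delta}), so
\[
u(t,x)\le\E\big[u(t',X_{t'})+\Theta_{t'}\big]+K\delta .
\]
Let $\xi_1,\dots,\xi_k$ be the offers accepted up to $t'$, and let $\bar\xi$ be their sum. Then $\E|X_{t'}-x-\bar\xi|\le2K\sqrt\delta$. If $k\ge1$, the first part and (A3) give
\[
u(t',x+\bar\xi)+\Theta_{t'}\le u(t',x)+\varepsilon+kK\sqrt\delta-(k-1)h\le u(t',x)+\varepsilon+K\sqrt\delta .
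\]
The resulting bound is trivial for $k=0$. Hence $u(t,x)\le u(t',x)+\varepsilon+C\sqrt\delta$. Exchanging the roles of the players gives the opposite inequality. \hfill$\Box$

\section{HJBI equation: Transport approach}\label{s4}

For a measure $\pi$ on $Q\times U$, let $\pi_1$ and $\pi_2$ be its images under $(t,x,\xi)\mapsto(t,x)$ and $(t,x,\xi)\mapsto(t,x+\xi)$.

\begin{definition}\label{def}
Let $\theta\in[0,1]$, $\varepsilon\ge0$ and $L\ge K$. A function $u\in\cC$ with $u(T,\cdot)=\Phi$ is an \emph{$\varepsilon$-transport solution} with share $\theta$ and bound $L$ if:

\emph{(1)} $|u|\le L$, $u$ is $L$-Lipschitz in $x$, and $|u(t,x)-u(t',x)|\le\varepsilon+L|t-t'|^{1/2}$;

\emph{(2)} $S_u\le\varepsilon$;

\emph{(3)} there is a nonnegative Radon measure $\pi$ on $Q\times U$, carried by $\{S_u\ge0\}$, such that $\cA u=\theta\pi_1-(1-\theta)\pi_2$ in distributions on $Q$.

\noindent If this holds with $\varepsilon=0$ and some $L$, we call $u$ a \emph{transport solution} with share $\theta$.
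\end{definition}

By (\ref{range}), $\pi$ is carried by $\{|\xi|\le R(L)\}$, so $\pi_1$ and $\pi_2$ are Radon measures.

\begin{remark}
Let $\varepsilon=0$. Let $\pi'\le\pi$ be a finite nonnegative measure, and let $\pi''\geq 0$ have the same two marginals as $\pi'$. Then
\[
\int c\dd\pi'=\int u\dd\pi_2'-\int u\dd\pi_1'\le\int c\dd\pi''.
\]
So every finite part of $\pi$ is an optimal plan, and $u$ is a Kantorovich potential for it.
\end{remark}

The link with Section \ref{s3} is the translation invariance of Lebesgue measure. For $u=V^{\lambda,\theta,\nu}$ put $\pi=\lambda S_u^+\dd t\dd x\,\nu(\mathrm d\xi)$. Then (\ref{pen}) and Lemma \ref{FK} give
\begin{equation}\label{link}
\cA u=\cP[u]=\theta\pi_1-(1-\theta)\pi_2 .
\end{equation}
Under (\ref{freq}), $V^{\lambda,\theta,\nu}$ is therefore an $\varepsilon$-transport solution, with a bound that does not depend on $\lambda,\theta,\nu$.

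In the next two results the constants may also depend on $L$, and $R=R(L)$. The lemma separates the two ends of the almost profitable impulses.

\begin{lemma}\label{sep}
Let (A1)--(A4) hold, and let $u$ be an $\varepsilon$-transport solution with bound $L$ and $\varepsilon\le h/100$. There is a $C^1$ function $\eta:[0,T]\times\R^n\to[0,1]$ with $|\partial_t\eta|+|D\eta|\le C$ such that
\begin{equation}\label{eta}
S_u(t,x,\xi)\ge-h/4\quad\Longrightarrow\quad\eta(t,x)=0\ \text{ and }\ \eta(t,x+\xi)=1 .
\end{equation}
Moreover, $(\pi_1+\pi_2)\big((0,T)\times B(x_0,1)\big)\le C$ for every $x_0\in\R^n$.
\end{lemma}

\paragraph{Proof}
Let $\bar S(t,x)=\sup_\xi S_u(t,x,\xi)$. This function is bounded and $2L$-Lipschitz in $x$, and its time increments are at most $2\varepsilon+3L|t-t'|^{1/2}$. Extend it constantly in time outside $[0,T]$ and mollify it at a fixed small scale. This gives a function $\tilde S$ with $|\tilde S-\bar S|\le h/10$ and with derivatives bounded by $C$.

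If $S_u(t,x,\xi)\ge-h/4$, then $\bar S(t,x)\ge-h/4$, while (\ref{tri}) gives $\bar S(t,x+\xi)\le\varepsilon-3h/4$. So we may take $\eta=\varsigma(\tilde S)$, where $\varsigma:\R\to[0,1]$ is smooth, equal to $0$ on $[-2h/5,\infty)$ and equal to $1$ on $(-\infty,-3h/5]$.

Let $\phi(x)$ be a cut-off that equals $1$ on $B(x_0,R+1)$ and vanishes outside $B(x_0,R+2)$. Let $\phi_0(t)$ be a cut-off in $(0,T)$ with $\int|\phi_0'|\le2$. Test the equation against $\phi_0\phi(1-2\eta)$. By (\ref{eta}),
\[
\int\phi_0(t)\big[\theta\phi(x)+(1-\theta)\phi(x+\xi)\big]\dd\pi=\langle\cA u,\phi_0\phi(1-2\eta)\rangle\le C .
\]
The bracket equals $1$ whenever $x$ or $x+\xi$ lies in $B(x_0,1)$. Now let $\phi_0\uparrow1$. \hfill$\Box$

\begin{theorem}[Comparison]\label{comp}
Let (A1) and (A3) hold, and let $(f,\Phi)$ and $(\hat f,\hat\Phi)$ satisfy (A2) and (A4) with the same $K$. Let $u$ and $\hat u$ be $\varepsilon$-transport solutions for these data, with shares $\theta$ and $\hat\theta$ and a common bound $L$. Then
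\[
\sup(u-\hat u)\le e^{KT}\Big(\sup(\Phi-\hat\Phi)^++T\sup(f-\hat f)^+\Big)+C\big(\varepsilon+(\theta-\hat\theta)^+\big)^{\frac1{n+6}} .
\]
\end{theorem}

\paragraph{Proof}
Put $\gamma=\varepsilon+(\theta-\hat\theta)^+$. We shall find a constant $p_0$ such that, whenever
\[
p\ge p_0\quad\text{and}\quad p^{n+5}\gamma\le1,
\]
the estimate holds with $C(\log p)^2/p$ as its last term. This is enough. If $\gamma=0$, let $p\to\infty$. If $0<\gamma\le p_0^{-n-5}$, take $p=\gamma^{-1/(n+5)}$. For larger $\gamma$, use $|u-\hat u|\le2L$.

Set $\delta=p^{-n-4}$, so that $p\varepsilon\le\delta$ and $(\theta-\hat\theta)^+\le\delta$. For large $p_0$, Lemma \ref{sep} applies to both functions. Let $\pi,\hat\pi$ be their plans, and put $\Pi=\pi_1+\pi_2+\hat\pi_1+\hat\pi_2$.

\medskip\noindent\emph{Step 1: the weight.}
Let $\vartheta$ be the point of $[\delta,1-\delta]$ nearest to $\theta$. Let $\eta$ be the function given by Lemma \ref{sep} for $u$. Fix $x_0\in\R^n$ and put
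\[
\omega(x)=e^{-\delta\sqrt{1+|x-x_0|^2}},\qquad\psi=(1-\vartheta)^{1-\eta}\,\vartheta^{\eta}\,\omega .
\]
Then $\delta\omega\le\psi\le\omega$, and $|\partial_t\psi|+|D\psi|\le\Lambda\psi$ with $\Lambda=C\log p\geq 1$.

Write $w=u-\hat u$, $\bar w(t)=\sup_xw^+(t,x)$ and $F=\sup(f-\hat f)^+$. For a constant $A$ chosen in Step 2, define
\[
k(t)=\sup(\Phi-\hat\Phi)^++\int_t^T\Big(K\bar w(s)+F+\frac{A\Lambda^2}{p}\Big)\dd s ,
\]
\[
E=e^{p(w-k)},\qquad G=\psi E,\qquad I(t)=\int G(t,x)\dd x .
\]
The function $I$ is finite and continuous. Since $E(T,\cdot)\le1$, we have $I(T)\le C\delta^{-n}$.

\medskip\noindent\emph{Step 2: the local terms.}
We have $-\partial_tw-\cL w=g+\mu$, where $g$ is a bounded function,
\[
g\le K|w|+K|\sigma^\top Dw|+F,\qquad
\mu=\theta\pi_1-(1-\theta)\pi_2-\hat\theta\hat\pi_1+(1-\hat\theta)\hat\pi_2 .
\]
By Lemma \ref{calc}(i),
\[
-\partial_tE-\cL E=pE\,(g+k')+pE\,\mu-\tfrac12p^2E\,|\sigma^\top Dw|^2 .
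\]
Test this identity against $\psi$ on $(t,T)\times\R^n$. Cut-offs can be removed, because $\psi$ decays exponentially and $\Pi$ has bounded mass on unit cylinders. Write $z=p|\sigma^\top Dw|$, so that $|\sigma^\top DE|=zE$. Lemma \ref{calc}(ii) gives
\begin{align*}
I(t)\le I(T)&+\int_t^T\!\!\int G\Big[C\Lambda(1+z)-\tfrac12z^2-A\Lambda^2+pK(|w|-\bar w)\Big]\dd x\dd s\\
&+p\int_{(t,T)\times\R^n}G\dd\mu .
\end{align*}
By Young's inequality, we can choose $A$ so that the first three terms in the bracket have a nonpositive sum. Also $|w|-\bar w\le w^-$, and $pw^-E\le1$ because $k\ge0$. Therefore
\begin{equation}\label{loc}
I(t)\le C\delta^{-n}+p\int_{(t,T)\times\R^n}G\dd\mu .
\end{equation}

\medskip\noindent\emph{Step 3: cancellation along the plans.}
For a triple $(s,x,\xi)$ write $G_1=G(s,x)$ and $G_2=G(s,x+\xi)$. Since $\theta-\vartheta\le\delta$ and $\vartheta-\hat\theta\le2\delta$,
\begin{equation}\label{split}
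\int G\dd\mu\le\int\big[\vartheta G_1-(1-\vartheta)G_2\big]\dd\pi+\int\big[(1-\vartheta)G_2-\vartheta G_1\big]\dd\hat\pi+2\delta\int G\dd\Pi ,
\end{equation}
all integrals being taken over $s\in(t,T)$. Consider the ratio $\varrho=(1-\vartheta)G_2/(\vartheta G_1)$. Observe that
\[
w(s,x+\xi)-w(s,x)=S_u(s,x,\xi)-S_{\hat u}(s,x,\xi).
\]
If $S_u\ge-h/4$, then by (\ref{eta}) the factors $\vartheta$ and $1-\vartheta$ cancel, and
\begin{equation}\label{ratio}
\varrho=\frac{\omega(x+\xi)}{\omega(x)}\,e^{p(S_u-S_{\hat u})} .
\end{equation}
Both plans are carried by $\{|\xi|\le R\}$, where the ratio of the values of $\omega$ lies in $[e^{-\delta R},e^{\delta R}]$. There are three cases.

\begin{itemize}
\item On the support of $\pi$ we have $S_u\ge0$ and $S_{\hat u}\le\varepsilon$. By (\ref{ratio}), $\varrho\ge e^{-\delta(R+1)}$.
\item On the support of $\hat\pi$ we have $S_{\hat u}\ge0$ and $S_u\le\varepsilon$. If also $S_u\ge-h/4$, then (\ref{ratio}) gives $\varrho\le e^{\delta(R+1)}$.
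\item On the rest of the support of $\hat\pi$ we have $S_u-S_{\hat u}<-h/4$. Since $\vartheta\ge\delta$ and $\delta\omega\le\psi\le\omega$, we get $\varrho\le\delta^{-2}e^{\delta R-ph/4}$. This is at most $1$ for large $p_0$.
\end{itemize}

Hence each bracket in (\ref{split}) is at most $C\delta G_1$ on the support of its plan. So (\ref{loc}) becomes
\begin{equation}\label{almost}
I(t)\le C\delta^{-n}+Cp\,\delta\int_QG\dd\Pi .
\end{equation}

\medskip\noindent\emph{Step 4: absorption.}
We have $p\varepsilon\le1$, $|k'|\le C$ and $\Lambda\le Cp$. By Definition \ref{def}(1), $\log G$ therefore changes by at most $C$ when $x$ changes by at most $1/p$ and $s$ by at most $1/p^2$. For $p_0^{-2}\le T$ it follows that
\begin{equation}\label{harn}
G(s,x)\le Cp^nI(s),\qquad G(s,x)\le Cp^{n+2}\int_0^T\!\!\int_{B(x,1)}G(s',x')\dd x'\dd s' .
\end{equation}
Integrate the second inequality against $\Pi$. Fubini's theorem and the mass bound of Lemma \ref{sep} give $\int_QG\dd\Pi\le Cp^{n+2}\sup I$. Since $p^{n+3}\delta=1/p$, (\ref{almost}) yields
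\[
\sup I\le C\delta^{-n}+\frac Cp\sup I .
\]
Thus $\sup I\le C\delta^{-n}$ for large $p_0$.

\medskip\noindent\emph{Step 5: conclusion.}
We have $\psi(t,x_0)\ge\delta/e$. The first inequality in (\ref{harn}) then gives $E(t,x_0)\le Cp^n\delta^{-n-1}$, that is,
\[
w(t,x_0)\le k(t)+C\,\frac{\log p}{p}.
\]
The constants do not depend on $x_0$. Hence
\[
\bar w(t)\le\sup(\Phi-\hat\Phi)^++TF+C\,\frac{(\log p)^2}{p}+K\int_t^T\bar w(s)\dd s ,
\]
and Gronwall's lemma completes the proof. \hfill$\Box$

\begin{theorem}[Well-posedness and Feynman--Kac formula]\label{main}
Let (A1)--(A4) hold. For every $\theta\in[0,1]$ there is exactly one transport solution $V^\theta$ with share $\theta$. For $\theta\le\theta'$,
\begin{equation}\label{mono}
0\le V^{\theta'}-V^\theta\le C(\theta'-\theta)^{\frac1{n+6}} .
\end{equation}
Whenever $\lambda,\nu,\varepsilon$ satisfy (\ref{freq}),
\begin{equation}\label{rate}
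\sup_{\theta\in[0,1]}\big\|V^{\lambda,\theta,\nu}-V^\theta\big\|_\infty\le C\varepsilon^{\frac1{n+6}} .
\end{equation}
In particular, for every $\nu$ with support $U$ and finite second moment, the initial value of the BSDE (\ref{DP}) converges to $V^\theta(t,x)$ as $\lambda\to\infty$, uniformly in $(t,x,\theta)$. If $\nu_*(r)\ge a_0r^k$ for some $a_0>0$, $k\geq0$ and all $r\le1$, the error is $O(\lambda^{-1/((k+2)(n+6))})$.
\end{theorem}

\paragraph{Proof}
Uniqueness is Theorem \ref{comp} with $\varepsilon=0$ and equal shares.

For existence, fix $\nu$ with support $U$. Choose $\varepsilon_j\to0$ and $\lambda_j$ satisfying (\ref{freq}). By (\ref{link}), the functions $u_j=V^{\lambda_j,\theta,\nu}$ are $\varepsilon_j$-transport solutions with a common bound $L$. By Theorem \ref{comp} they form a Cauchy sequence in the uniform norm. The limit $V$ has terminal value $\Phi$ and satisfies (1) and (2) of Definition \ref{def} with $\varepsilon=0$.

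The plans $\pi^j$ are carried by $\{|\xi|\le R\}$, and their masses are locally bounded by Lemma \ref{sep}. Along a subsequence they converge vaguely to a measure $\pi$, and their marginals converge to those of $\pi$. For $r>0$, the open set $\{S_V<-r\}$ has $\pi^j$-measure zero when $j$ is large. So $\pi$ is carried by $\{S_V\ge0\}$. By Lemma \ref{calc}(iii) we may pass to the limit in every term of (\ref{link}), including $f(t,x,u_j,\sigma^\top Du_j)$. Thus $V$ is a transport solution.

Its bound $L$ does not depend on $\theta$. A transport solution is an $\varepsilon$-transport solution for every $\varepsilon$, so (\ref{mono}) and (\ref{rate}) follow from Theorem \ref{comp}. For the last assertion, take $\varepsilon$ to be a large multiple of $\lambda^{-1/(k+2)}$. \hfill$\Box$

\begin{theorem}\label{visc}
Let (A1)--(A4) hold. Every $V^\theta$ is a viscosity solution of (\ref{HJBI}). Let $u^0$ be the uncontrolled payoff.

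\emph{(i)} If $S_{u^0}\le0$, then $V^\theta=u^0$ for all $\theta$.

\emph{(ii)} Otherwise the functions $V^\theta$, $0\le\theta\le1$, are pairwise distinct. In this case, for $\nu$ with support $U$ and $\lambda_j\to\infty$, the functions $V^{\lambda_j,\theta_j,\nu}$ converge if and only if $\theta_j$ converges.
\end{theorem}

\paragraph{Proof}
The function $V=V^\theta$ lies between its obstacles. So it suffices to show that, in the viscosity sense, $\cA V\le0$ on the open set $\{V>\mathcal H^c_{\sup}V\}$ and $\cA V\ge0$ on the open set $\{V<\mathcal H^\chi_{\inf}V\}$. Let $u_j\to V$ be as in the preceding proof. On a compact subset of the first set, $\sup_\xi S_{u_j}(t,x,\xi)<0$ for large $j$, so $\cA u_j=\cP[u_j]\le0$ there. Viscosity inequalities are stable under uniform convergence \cite{CIL}, which gives the first claim. The second is symmetric.

In case (i), $u^0$ is a transport solution for every share, with $\pi=0$.

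For (ii), suppose that $V^\theta=V^{\hat\theta}=V$ with $\theta<\hat\theta$, and let $\pi,\hat\pi$ be the two plans. By (\ref{eta}), the first marginals are carried by $\{\eta=0\}$ and the second by $\{\eta=1\}$. Hence
\[
\theta\pi_1=\hat\theta\hat\pi_1,\qquad(1-\theta)\pi_2=(1-\hat\theta)\hat\pi_2 .
\]
For $\delta>0$ let $a_i$ and $\hat a_i$ be the integrals of $e^{-\delta|x|}$ against $\pi_i$ and $\hat\pi_i$. They are finite by Lemma \ref{sep}. Also $a_1\le e^{\delta R}a_2$ and $\hat a_2\le e^{\delta R}\hat a_1$. Therefore
\[
\hat\theta(1-\theta)a_2=\hat\theta(1-\hat\theta)\hat a_2\le e^{\delta R}(1-\hat\theta)\,\theta a_1\le e^{2\delta R}\,\theta(1-\hat\theta)\,a_2 .
\]
Since $\hat\theta(1-\theta)>\theta(1-\hat\theta)$, a small $\delta$ gives $a_2=0$. So $\pi=0$ and $\cA V=0$.

Now add to $c$ a constant larger than $2\|u^0\|_\infty$. For the new cost, $V$ and $u^0$ are both transport solutions with zero plan. By Theorem \ref{comp}, $V=u^0$. Then $S_{u^0}\le0$ for the original cost, a contradiction. The last assertion follows from this injectivity, (\ref{mono}) and (\ref{rate}). \hfill$\Box$

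\begin{remark}
Case (ii) occurs in the simplest models. Take $n=d=1$, $U=[0,\infty)$, $c=1+\xi$, $b=0$, $\sigma=1$, $\Phi=0$ and $f=A\sin x$. Then $u^0=2A(1-e^{-(T-t)/2})\sin x$, which has a positive surplus somewhere when $A$ is large.
\end{remark}

\begin{remark}
For $\theta=\frac12$ there is a conservation law. Let $b$ and $\sigma$ be constant, and let $\Phi$ and $f=f(t,x)$ be $\mathbb Z^n$-periodic in $x$. Then $V^{\lambda,1/2,\nu}$ is periodic, and $\cP[V^{\lambda,1/2,\nu}]$ has spatial mean zero. So $V^{1/2}(t,\cdot)$ has the same mean as $u^0(t,\cdot)$, whatever the cost.
\end{remark}

\section{Non-Markovian Games}\label{s5}

Theorem \ref{main} allows a degenerate diffusion and a cone with empty interior. We can therefore add uncontrolled memory variables to the state. Let $\mathbb H$ be a separable Hilbert space.

\begin{description}
\item[(A5)] $\zeta$ is an $\mathbb H$-valued process, progressively measurable for the filtration of $W$. The map $\Gamma:[0,T]\times\R^n\to\mathbb H$ is continuous, is Lipschitz in $x$ uniformly in $t$, and has relatively compact range. In (\ref{SDE}) and (\ref{BSDE}), the coefficients $b,\sigma,f,\Phi$ depend also on the current values of $\zeta$ and of
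\[
m_s=\int_0^s\Gamma(r,X_r)\dd r .
\]
They satisfy (A1)--(A2) with $(x,\zeta,m)$ in place of $x$, and (A4) for each fixed $(\zeta,m)$.
\end{description}

No regularity of $\zeta$ is required. An example of a memory is $\Gamma=(2^{-i}\gamma_i)_{i\ge1}\in\ell^2$, with $1$-Lipschitz functions $\gamma_i(r,x)$ bounded by $1$. If the $\gamma_i$ separate finite measures on $[0,T]\times\R^n$, then $m_s$ determines the whole controlled path on $[0,s)$.

The game starts at time $0$ from a fixed point. Let $v^-_{\lambda,\theta,\nu}=\sup\inf J$ and $v^+_{\lambda,\theta,\nu}=\inf\sup J$, where both players range over the strategies of Section \ref{s3}.

\begin{theorem}\label{nonmarkov}
Let (A3) and (A5) hold. There is a continuous nondecreasing function $\theta\mapsto v^\theta$ on $[0,1]$ such that, for every $\nu$ with support $U$ and finite second moment,
\[
\lim_{\lambda\to\infty}\ \sup_{\theta\in[0,1]}\big|v^\pm_{\lambda,\theta,\nu}-v^\theta\big|=0 .
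\]
\end{theorem}

\paragraph{Proof}
Let $\Xi^j_s=\big(\int_0^sr^i\dd W_r\big)_{0\le i\le j}$. Polynomials are dense in $L^2(0,s)$. So for each $s$ the $\sigma$-fields $\sigma(\Xi_s^j)$ increase, up to null sets, to $\sigma(W_r:r\le s)$.

Let $\varpi$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We approximate $\zeta$ in $\varpi\otimes\mathbb P$-measure in three steps. First truncate it and project it on a finite-dimensional subspace. Next condition it on $(s,\Xi^j_s)$ and use martingale convergence. Finally approximate the resulting Borel function by a bounded Lipschitz one. Thus, for each $k\ge1$, there are an index $j$, a bounded Lipschitz $\mathbb H$-valued map $\varphi_k$ and an orthogonal projection $p_k$ of finite rank such that
\begin{equation}\label{approx}
\E\int\big(|\zeta_s-\varphi_k(s,\Xi^j_s)|^2\wedge1\big)\,\varpi(\mathrm ds)+\sup|\Gamma-p_k\Gamma|^2\le k^{-2}.
\end{equation}
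The second term can be made small because the range of $\Gamma$ is relatively compact.

Consider the game in which $\zeta_s$ and $\Gamma$ are replaced by $\varphi_k(s,\Xi^j_s)$ and $p_k\Gamma$. Its state $(X^k,\Xi^j,m^k)$ is finite-dimensional, and it satisfies (A1)--(A4) for the cone $U\times\{0\}\times\{0\}$. By Theorem \ref{game} it has a value $v_{k,\lambda,\theta,\nu}$. Its optimal rules are strategies in our sense, since the state can be computed from $W$ and the accepted offers. By Theorem \ref{main}, $v_{k,\lambda,\theta,\nu}\to v_k^\theta$ uniformly in $\theta$ as $\lambda\to\infty$. The limit is continuous and nondecreasing in $\theta$, and it does not depend on $\nu$.

Now use the same acceptance rules in both games. The impulses cancel in $X-X^k$, and the fees cancel in the difference of the two BSDEs. The generators do not depend on $M$. The standard $L^2$ estimates and (\ref{approx}) therefore give
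\[
|J(\alpha,\beta)-J^k(\alpha,\beta)|\le C/k .
\]
Here $C$ involves only $T$ and the bounds and Lipschitz constants in (A5). Hence $|v^\pm_{\lambda,\theta,\nu}-v_{k,\lambda,\theta,\nu}|\le C/k$, and
\[
\limsup_{\lambda\to\infty}\ \sup_\theta\big|v^\pm_{\lambda,\theta,\nu}-v_k^\theta\big|\le C/k .
\]
It follows that $(v_k^\theta)_k$ is a Cauchy sequence, uniformly in $\theta$. Its limit $v^\theta$ has the stated properties. \hfill$\Box$

\section{Concluding remarks}\label{s6}

For reversible costs, the HJBI equation says where each player acts, but not how the two share the work of enforcing their common constraint. Under (A1)--(A4), one transport plan and one number $\theta$ supply this information. They restore the comparison principle and identify the limit of the doubly penalized BSDE.

The results have the following limits. The identity (\ref{link}) needs both players to draw from the same law, up to sign. We make no claim about other ways of restricting the players, or about the Elliott--Kalton values of the unrestricted game. The proofs use $h>0$ and coercivity, so purely proportional costs and purely fixed costs are not covered. The exponent $1/(n+6)$ is not claimed to be sharp. In the non-Markovian case we prove convergence and independence of $\nu$, but we give no rate and no intrinsic equation for the limit.

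\appendix

\section{The Proofs of Lemmas \ref{calc} and \ref{FK}}\label{app}

\paragraph{Proof of Lemma \ref{calc}}
(i) Let the index $r$ denote mollification in $(t,x)$ at scale $r$. Locally in $Q$,
\[
-\partial_tu_r=\tfrac12\dv(aDu)_r+(\tilde b\cdot Du)_r+\mu_r .
\]
Multiply by $\Psi'(u_r)\phi$ with $\phi\in C_c^\infty(Q)$, and integrate by parts. As $r\to0$, $u_r\to u$ locally uniformly. The functions $Du_r$, $(aDu)_r$ and $(\tilde b\cdot Du)_r$ converge boundedly almost everywhere. The limit is the stated identity.

(ii) We use a cancellation that appears in Le Bris and Lions \cite{LBL}. Let $\sigma_i$ be the columns of $\sigma$, and put $q_i=(\sigma_i\cdot D)\sigma_i-\sigma_i\dv\sigma_i$. Then
\[
\dv a=\sum_i\big(q_i+2\sigma_i\dv\sigma_i\big),\qquad\dv q_i=\operatorname{tr}\big((D\sigma_i)^2\big)-(\dv\sigma_i)^2 .
\]
The second identity is a direct computation for smooth $\sigma_i$, and it extends to Lipschitz $\sigma_i$ by mollification. So $q=b-\frac12\sum_iq_i$ is bounded and has bounded divergence. Integration by parts gives
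\begin{align*}
\langle\cL u,\psi\rangle={}&-\frac12\int\sigma^\top Du\cdot\sigma^\top D\psi\dd x-\sum_i\int\psi\,(\dv\sigma_i)\,\sigma_i\cdot Du\dd x\\
&-\int u\,(\psi\dv q+q\cdot D\psi)\dd x ,
\end{align*}
and the estimate follows.

(iii) The gradients $Du_j$ converge to $Du$ weakly-$*$, and $a_j,\tilde b_j$ converge boundedly almost everywhere. Hence $\mu_j\to\mu=-\partial_tu-\cL u$ in distributions, and therefore vaguely. In the same way, $\partial_t(u_j^2)+\cL_j(u_j^2)\to\partial_t(u^2)+\cL(u^2)$. By (i) with $\Psi(r)=r^2$, in distributions,
\[
|\sigma_j^\top Du_j|^2=2u_j\mu_j+\partial_t(u_j^2)+\cL_j(u_j^2)\ \longrightarrow\ 2u\mu+\partial_t(u^2)+\cL(u^2)=|\sigma^\top Du|^2 .
\]
Together with the weak convergence of $\sigma_j^\top Du_j$, this gives convergence in $L^2_{\rm loc}(Q)$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{FK}}
The regularity of $u^g$, the Markov property and the viscosity property are standard, see \cite{PP,KPQ}. For the identity in distributions, extend $b,\sigma,f,g$ constantly in time outside $[0,T]$, and mollify them and $\Phi$ in all variables at scale $1/j$.

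When the data are smooth with bounded derivatives, the function defined by the BSDE is of class $C^{1,2}$ and solves the semilinear equation classically, with no ellipticity assumption \cite[Theorem 3.2]{PP}. (Time can be treated as an additional state variable.) The functions $u_j$ obtained in this way have bounded sup norms and Lipschitz constants. By the stability of SDEs and BSDEs, they converge locally uniformly to $u^g$. The right-hand sides $f_j(t,x,u_j,\sigma_j^\top Du_j)+g_j$ are uniformly bounded. Lemma \ref{calc}(iii) then allows us to pass to the limit, and we obtain $\cA u^g=g$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AMRT} F. Andreu, J. M. Maz\'on, J. D. Rossi and J. Toledo, The limit as $p\to\infty$ in a nonlocal $p$-Laplacian evolution equation: a nonlocal approximation of a model for sandpiles, \emph{Calc. Var. Partial Differential Equations} 35 (2009), 279--316.

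\bibitem{AEW} G. Aronsson, L. C. Evans and Y. Wu, Fast/slow diffusion and growing sandpiles, \emph{J. Differential Equations} 131 (1996), 304--335.

\bibitem{BBP} G. Barles, R. Buckdahn and E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, \emph{Stochastics Stochastics Rep.} 60 (1997), 57--83.

\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.

\bibitem{BuckLi} R. Buckdahn and J. Li, Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations, \emph{SIAM J. Control Optim.} 47 (2008), 444--475.

\bibitem{Co} A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, \emph{SIAM J. Control Optim.} 51 (2013), 2102--2131.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

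\bibitem{DHM} B. Djehiche, S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of variational inequalities with interconnected bilateral obstacles, arXiv:1211.4991.

\bibitem{DW} P. Dupuis and H. Wang, Optimal stopping with random intervention times, \emph{Adv. in Appl. Probab.} 34 (2002), 141--157.

\bibitem{AM} B. El Asri and S. Mazid, Zero-sum stochastic differential game in finite horizon involving impulse controls, arXiv:1706.08880.

\bibitem{KPQ} N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{FS} W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.} 38 (1989), 293--314.

\bibitem{HL} S. Hamad\`ene and J.-P. Lepeltier, Zero-sum stochastic differential games and backward equations, \emph{Systems Control Lett.} 24 (1995), 259--263.

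\bibitem{KMPZ} I. Kharroubi, J. Ma, H. Pham and J. Zhang, Backward SDEs with constrained jumps and quasi-variational inequalities, \emph{Ann. Probab.} 38 (2010), 794--840.

\bibitem{LBL} C. Le Bris and P.-L. Lions, Existence and uniqueness of solutions to Fokker--Planck type equations with irregular coefficients, \emph{Comm. Partial Differential Equations} 33 (2008), 1272--1317.

\bibitem{LS} G. Liang and H. Sun, Dynkin games with Poisson random intervention times, arXiv:1803.00329.

\bibitem{PP} E. Pardoux and S. Peng, Backward stochastic differential equations and quasilinear parabolic partial differential equations, \emph{Lecture Notes in Control and Inform. Sci.} 176, Springer, 1992, 200--217.

\bibitem{P1} M. Perninge, Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities, arXiv:2409.04207.

\bibitem{P2} M. Perninge, Zero-sum stochastic differential games of impulse control with random intervention costs, arXiv:2505.07666.

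\bibitem{Pr} L. Prigozhin, Variational model of sandpile growth, \emph{European J. Appl. Math.} 7 (1996), 225--235.

\bibitem{Z} L. Zhang, A BSDE approach to stochastic differential games involving impulse controls and HJBI equation, arXiv:1903.07986.

\end{thebibliography}

\end{document}
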